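# Invexity and the Kuhn-Tucker Theorem for Continuous-time Programs with Several Stocks and Lévy Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study continuous-time programs whose decisions feed a vector of stocks disturbed by additive Lévy noise. The pointwise programs are assumed to be KT-invex, with compact feasible sets, and their optimal value is assumed to have a Lipschitz gradient. The data have bounded first derivatives, and no convexity in the stocks is required. We give a condition on the noise alone under which every Kuhn-Tucker point is a global minimizer. For isotropic noises in dimension at least two, and for nondegenerate noises of stable type, this conclusion holds for all such data if and only if the noise has unbounded variation in every direction. For general Lévy noise that condition is necessary, but an example in dimension six shows that it is not sufficient.

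*Key words:* Continuous-time nonlinear programming, Kuhn-Tucker conditions, KT-invexity, Lévy processes.

## 1 Introduction

The subject of this paper is the following continuous-time programming problem.

$$
\left.\begin{aligned}
&\text{Minimize } \ \phi(x)=E\Big[\int_0^T f(x(t),z(t),t)\,dt+K(z(T))\Big],\\
&\text{subject to } g(x(t),t)\le 0 \ \text{ a.e.},\\
&\qquad z(t)=z_0+\int_0^t h(x(s),z(s),s)\,ds+W(t).
\end{aligned}\right\}\qquad\text{(SNP)}
$$

Here $x(t)\in\mathbb R^n$ is a nonanticipative decision, $z(t)\in\mathbb R^d$ is a vector of stocks, and the Lévy process $W$ represents random demand.

Continuous-time programming began with Bellman's production-inventory models [2]. For the problem without stocks or noise, de Oliveira and Rojas-Medar [17], following Hanson [11], studied the relation between invexity and the Kuhn-Tucker conditions. Recent constraint qualifications for that problem are given in [16]. Martin [15] showed that all Kuhn-Tucker points are global minimizers exactly when the problem is KT-invex, and [18] extends this to control problems. This characterization does not tell us which nonconvex problems are KT-invex. Once a stock links different instants, KT-invexity can fail even though every pointwise program is convex.

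Nondegenerate Brownian noise repairs this failure, since it makes the optimality system uniquely solvable (Ma, Protter and Yong [14], Delarue [5]). With jumps, the usual sufficiency and uniqueness theorems assume convexity or monotonicity [7], [9]. The closest work without such assumptions concerns the regularity of nonlocal Hamilton-Jacobi and Burgers equations. Droniou and Imbert [6] treated fractional Laplacians of order greater than one, and [12] develops a Schauder theory for anisotropic operators. Silvestre [20] treated order one, for symmetric kernels comparable to $|y|^{-d-1}$. Shocks form below order one [1]. Dabkowski, Kiselev, Silvestre and Vicol [4] found a sharp integral test for the Burgers equation on the line, for smooth symmetric kernels with monotonicity properties.

We ask which noises make (SNP) KT-invex whenever its pointwise programs are, when the decision can move the stocks in several directions. For data satisfying hypotheses (H1)–(H3) below, we prove three things.

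1. It is enough that the Lévy measure dominate a sufficiently large superposition of arclength measures on curves (Theorems 3.1 and 3.2). The measure may be singular, nonsymmetric, and weaker than order one.
2. Unbounded variation in every direction is necessary (Theorem 3.3). It is the exact criterion for every rotation invariant Lévy measure when $d\ge2$, and for a class containing all nondegenerate stable processes (Theorem 3.4).
3. It is not the exact criterion in general. There is a counterexample with $d=6$ and drift confined to a plane (Theorem 3.6).

The first result uses the modulus of continuity method of Kiselev, Nazarov and Volberg [13], [4]. The new step is to obtain the dissipation from line integrals of a gradient field, so that no density is needed. The third result rests on a two-dimensional mechanism that turns an arbitrarily small ambiguity in the multiplier into one of fixed size. We do not obtain an exact criterion for all Lévy processes.

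Section 2 contains the hypotheses and two preparatory facts. Section 3 contains the theorems and their proofs.

## 2 Preliminaries

We work on a filtered probability space satisfying the usual conditions. The process $W$ is adapted and càdlàg, $W(0)=0$, and its increments after time $t$ are stationary and independent of $\mathcal F_t$. Its generator is

$$
Lu=a_0\cdot\nabla u+\tfrac12\operatorname{tr}(A\nabla^2u)+\int\big[u(z+y)-u(z)-1_{|y|\le1}\,y\cdot\nabla u(z)\big]\nu(dy).
$$

We say that $W$ has *unbounded variation in every direction* if $e\cdot W$ has paths of unbounded variation for every $e\ne0$. By [19, Theorem 21.9], this means that for each $e\neq 0$ either $Ae\ne0$ or $\int_{|y|\le1}|e\cdot y|\,\nu(dy)=\infty$.

A process $x$ is *feasible* if it is progressively measurable and $g(x(t),t)\le0$ a.e. Here and below "a.e." refers to $dt\otimes P$. Put

$$
\mathcal H(x,z,p,t)=f(x,z,t)+p\cdot h(x,z,t),\qquad H(z,p,t)=\min\{\mathcal H(x,z,p,t): g(x,t)\le0\}. \tag{1}
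$$

The minimizations in (1) are the *pointwise programs*. Our hypotheses are as follows.

**(H1)** The sets $\{x:g(x,t)\le0\}$ are nonempty and lie in a closed ball $X$ centered at $0$. The functions $f,g,h$ and their first derivatives in $(x,z)$ are continuous. The function $h$ and these derivatives of $f,h$ are bounded on $X\times\mathbb R^d\times[0,T]$. The gradient $\nabla K$ is bounded and Lipschitz.

**(H2)** $H$ is differentiable in $(z,p)$. On each set $\mathbb R^d\times\{|p|\le R\}\times[0,T]$ its gradient is uniformly continuous, and Lipschitz in $(z,p)$.

**(H3)** Every Kuhn-Tucker point of a pointwise program is a global minimizer of that program.

Since $W$ may have no mean, we subtract $\int_0^Tf(0,W(t),t)dt+K(W(T))$ inside the expectation defining $\phi$. This term does not depend on $x$, and it makes $\phi$ finite.

If $x$ attains the minimum in (1), then $\mathcal H(x,\cdot,\cdot,t)-H(\cdot,\cdot,t)$ has a minimum at $(z,p)$. Hence

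$$
H_p(z,p,t)=h(x,z,t),\qquad H_z(z,p,t)=\nabla_z\mathcal H(x,z,p,t). \tag{2}
$$

The multiplier of the stock equation at a feasible $x$ is the unique bounded solution of the linear equation

$$
p(t)=E\Big[\nabla K(z(T))+\int_t^T\nabla_z\mathcal H(x,z,p,s)\,ds\ \Big|\ \mathcal F_t\Big]. \tag{3}
$$

By the usual adjoint calculation, $\nabla_x\mathcal H(x,z,p,t)$ is the gradient of $\phi$ with respect to $x$, and $Ep(0)$ is its gradient with respect to $z_0$.

A feasible $x$ is a *Kuhn-Tucker point* if there are progressively measurable $\lambda_i\ge0$, not necessarily bounded, with

$$
\nabla_x\mathcal H(x,z,p,t)+\sum_i\lambda_i\nabla g_i(x,t)=0,\qquad \lambda_ig_i(x,t)=0\quad\text{a.e.}
$$

It is an *extremal* if $x(t)$ attains the minimum in (1) at $(z(t),p(t),t)$ a.e. Under (H3), every Kuhn-Tucker point is an extremal.

Problem (SNP) is *KT-invex* if for all feasible $x,y$ there is a bounded progressively measurable $\eta$ such that

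$$
\phi(x)-\phi(y)\ge E\int_0^T\nabla_x\mathcal H(y,z,p,t)\cdot\eta\,dt,\qquad \nabla g_i(y,t)\cdot\eta\le0\ \text{ a.e. on }\{g_i(y,t)=0\},
$$

where $z,p$ belong to $y$. The kernel $\eta$ may depend on the whole processes $x$ and $y$.

**Proposition 2.1** *Under (H1), Problem (SNP) is KT-invex if and only if all its Kuhn-Tucker points are optimal.*

PROOF. We use Martin's argument [15]. The "only if" part follows by inserting the Kuhn-Tucker conditions in the definition.

For the converse, let $\eta_0$ be the pointwise projection of $-\nabla_x\mathcal H(y,z,p,t)$ onto the cone defined by the second inequality. Then $\nabla_x\mathcal H\cdot\eta_0=-|\eta_0|^2$. If $\eta_0$ is not a.e. zero, a large multiple of it is a kernel. Otherwise Farkas' lemma and measurable selection show that $y$ is a Kuhn-Tucker point. It is then optimal, and $\eta=0$ is a kernel. ∎

We call $W$ *regularizing* if (SNP) is KT-invex for all $n,T,z_0$ and all data satisfying (H1)–(H3).

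A *curve* is a Lipschitz map $c:[0,1]\to\mathbb R^d$ of constant speed $|c|>0$. Our condition on the noise is the following.

**(C)** There are $\gamma\in(0,1]$ and a measure $m$ on curves such that $\nu\ge\int\!\int_0^1\delta_{c(s)}\,ds\,m(dc)$ and $\int_0^1N(r)\,dr=\infty$, where

$$
N(r)=\inf_{|e|=1}m\big\{c:\ |c|\ge r,\ |e\cdot(c(1)-c(0))|\ge\gamma|c|\big\}.
$$

A curve counted here spends at least a fraction $\gamma/4$ of its length in $\{|y|\ge\gamma r/4\}$. So these masses are finite, and $N(r)\to0$ as $r\to\infty$.

For $0<\delta\le1$, let $H^\delta$ and $K^\delta$ be mollifications at radius $\delta$, in $(z,p)$ and in $z$ respectively. Adjoin an independent Brownian motion $B$, and let $L^\delta=L+\frac12\delta^2\Delta$ be the generator of $W+\delta B$.

**Proposition 2.2** *Under (H1) and (H2) there is a field $\theta^\delta(t,z)$, a gradient in $z$, with bounded continuous $z$-derivatives of all orders, which solves*

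$$
\theta_t+L^\delta\theta+(H^\delta_p(z,\theta,t)\cdot\nabla)\theta+H^\delta_z(z,\theta,t)=0,\qquad\theta(T)=\nabla K^\delta. \tag{4}
$$

*It satisfies $|\theta^\delta|\le R$ with $R$ independent of $\delta$. If $A$ is nonsingular, $\nabla\theta^\delta$ is also bounded independently of $\delta$.*

PROOF. The semigroup $S_t$ of $W+\delta B$ satisfies $\|\nabla S_tu\|_\infty\le C_\delta t^{-1/2}\|u\|_\infty$. Thus the equation

$$
\theta(t)=S_{T-t}\nabla K^\delta+\int_t^T\Big\{S_{s-t}H_z^\delta(\cdot,0,s)+\nabla S_{s-t}\big[H^\delta(\cdot,\theta,s)-H^\delta(\cdot,0,s)\big]\Big\}ds
$$

can be solved by contraction for as long as $\theta$ stays bounded. The iterates are gradients. The $C^j$ norm of the bracket is at most $C_{j,\delta}(1+\|\theta\|_{C^j})$, so the singular Gronwall lemma bounds all derivatives, and (4) follows. If $A$ is nonsingular, the constants for $j=1$ do not depend on $\delta$.

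Let $dZ^\delta=H^\delta_p(Z^\delta,\theta^\delta,t)dt+dW+\delta\,dB$, from any initial time and point. By Itô's formula,

$$
\theta^\delta(t,Z^\delta(t))+\int^tH_z^\delta(Z^\delta,\theta^\delta,s)\,ds\quad\text{is a martingale.} \tag{5}
$$

Since $|H_z|\le C(1+|p|)$ by (2), Gronwall's lemma gives the bound $R$, and hence global existence. ∎

## 3 Main Results

We begin with the sufficient condition, then prove its converse for two classes of noises, and finish with the counterexample.

**Theorem 3.1** *Assume (H1) and (H2). Suppose that (C) holds or that $A$ is nonsingular. Then (SNP) has an optimal solution, and a feasible process is optimal if and only if it is an extremal. All optimal solutions have the same stock $z$ and the same multiplier $p$.*

PROOF. *Step 1: $\theta^\delta$ is Lipschitz in $z$, uniformly in $\delta$ and $t$.* By Proposition 2.2 we may assume (C). Let $C_1\ge1$ be a Lipschitz constant for $\nabla K$ and for $\nabla H$ on $\{|p|\le R+1\}$. Put $\kappa=\gamma/4$ and $c_0=\gamma^3/(256C_1)$. Choose $r_1>0$ with $c_0N(r_1/\kappa)\ge C_1$. By (C), we can then choose $r_0\in(0,r_1)$ so that the concave function

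$$
\omega(r)=c_0\int_0^rN\big(\max\{s,r_0\}/\kappa\big)\,ds
$$

satisfies $\omega(r_1)>2R$. Since $\omega$ is Lipschitz and independent of $\delta$, it suffices to show, with $\theta=\theta^\delta$, that

$$
S:=\sup_{t,z_1,z_2}\big[|\theta(t,z_1)-\theta(t,z_2)|-\omega(|z_1-z_2|)\big]\le0 .
$$

Suppose that $S>0$. Along a maximizing sequence we eventually have $|z_1-z_2|\le r_1$. Translate $\theta$, $\nabla H^\delta$ and $\nabla K^\delta$ by $z_2$ and pass to a locally uniform limit. By (H2) and the derivative bounds, the limit solves an equation of the form (4) with the same constants. We may therefore assume that $S$ is attained at some $(t,z_1,z_2)$.

The choice of $\omega$ gives $t<T$ and $0<\xi:=|z_1-z_2|<r_1$. Put $\bar\omega=\omega+S$, which is a modulus of continuity for $\theta$, and set

$$
b=\bar\omega(\xi),\qquad n_*=N(\max\{\xi,r_0\}/\kappa).
$$

Then $c_0n_*$ is a supergradient of $\omega$ at $\xi$, and $1\le c_0n_*\le b/\xi$.

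Let $r_*=\sup\{r:N(r)\ge\kappa n_*\}$. This number is finite, $\kappa r_*\ge\max\{\xi,r_0\}$, and $N(r_*)\ge\kappa n_*$ by continuity of $m$ on decreasing sets. Beyond $\kappa r_*$ we have $\omega'\le c_0\kappa n_*$. Hence

$$
\bar\omega(r_*)\le\bar\omega(\kappa r_*)+c_0\kappa n_*r_*\le2\kappa r_*b/\xi .
$$

As $\bar\omega(r)/r$ is nonincreasing, it follows that

$$
\xi\,\bar\omega(r)\le\tfrac12\gamma rb\qquad(r\ge r_*). \tag{6}
$$

Put $v(t,y)=\theta(t,z_1+y)-\theta(t,z_2+y)$. Write $v(t,0)=be$ with $|e|=1$. Then $|v|\le b$ everywhere, so $e\cdot v$ has a global maximum at $(t,0)$.

Take a curve with $|c|\ge r_*$ and $|e\cdot(c(1)-c(0))|\ge\gamma|c|$. Let $z_s=z_2+s(z_1-z_2)$. Because $\theta$ is a gradient,

$$
\int_0^1v(t,c(s))\cdot c'(s)\,ds=\int_0^1(z_1-z_2)\cdot\big[\theta(t,z_s+c(1))-\theta(t,z_s+c(0))\big]ds .
$$

Indeed, both sides equal the same mixed difference of the potential. By (6), their absolute value is at most $\gamma|c|b/2$. Consequently $|\int_0^1(be-v)\cdot c'\,ds|\ge\gamma|c|b/2$. The Cauchy-Schwarz inequality and $|be-v|^2\le2b(b-e\cdot v)$ now give

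$$
\int_0^1\big(b-e\cdot v(t,c(s))\big)ds\ge\gamma^2b/8 .
$$

These curves have mass at least $\kappa n_*$. All other contributions to $L^\delta(e\cdot v)$ are nonpositive at the maximum. Therefore

$$
L^\delta(e\cdot v)(t,0)\le-\gamma^3n_*b/32. \tag{7}
$$

The maximum persists when $\omega$ is replaced by its supporting line at $\xi$. Thus $\nabla(e\cdot\theta)$ equals $c_0n_*(z_1-z_2)/\xi$ at both $z_1$ and $z_2$. Also $e\cdot v_t(t,0)\le0$, since $t<T$. Subtracting (4) at the two points and using (7), we obtain

$$
0\le-\frac{\gamma^3}{32}n_*b+C_1(c_0n_*+1)(\xi+b)\le n_*b\Big(4C_1c_0-\frac{\gamma^3}{32}\Big)<0 .
$$

This contradiction completes Step 1.

*Step 2: existence of an extremal.* By Step 1 and (5), the $\theta^\delta$ are also equicontinuous in $t$. Along a sequence $\delta\to0$ they converge locally uniformly to a field $\theta$ that is Lipschitz in $z$. The processes $Z^\delta$ started at $(0,z_0)$ converge to the unique solution of

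$$
dZ=H_p(Z,\theta(t,Z),t)\,dt+dW,\qquad Z(0)=z_0,
$$

and (5) passes to the limit. For a feasible $x$ with stock $z$, define

$$
\Gamma_x(t)=\mathcal H(x,z,\theta(t,z),t)-H(z,\theta(t,z),t)\ge0 .
$$

If $\Gamma_x=0$ a.e., then (2) shows that $z=Z$ and that $\theta(t,Z)$ solves (3). Thus $x$ is an extremal. Such an $x$ exists: select measurably a minimizer in (1) at $(Z,\theta(t,Z),t)$.

*Step 3: every extremal has $\Gamma_x=0$.* Let $z,p$ belong to an extremal, and put $q=p-\theta^\delta(t,z+\delta B)$. By (2), (3), (4) and Step 1, $q$ is a martingale plus a drift bounded by $C(|q|+\delta+\delta|B|)$. Moreover $E|q(T)|\le C\delta$. Hence

$$
E|q(t)|\le C\delta+C\int_t^TE|q(s)|\,ds .
$$

Gronwall's lemma and $\delta\to0$ give $p(t)=\theta(t,z(t))$, so $\Gamma_x=0$.

*Step 4: comparison of costs.* The function $F(t,z,y)=\int_0^1y\cdot\theta^\delta(t,z+sy)ds$ satisfies

$$
F_t+L^\delta F+H^\delta(z+y,\theta^\delta(t,z+y),t)-H^\delta(z,\theta^\delta(t,z),t)=0,
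$$

with $F(T,z,y)=K^\delta(z+y)-K^\delta(z)$. Let $x,\tilde x$ be feasible, with stocks $z,\tilde z$. The difference $\tilde z-z$ is bounded and Lipschitz in time. Applying Itô's formula to $F(t,z+\delta B,\tilde z-z)$ and letting $\delta\to0$ gives

$$
\phi(\tilde x)-\phi(x)=E\int_0^T(\Gamma_{\tilde x}-\Gamma_x)\,dt .
$$

So the optimal processes are exactly those with $\Gamma_x=0$. ∎

**Theorem 3.2** *If (C) holds or $A$ is nonsingular, then $W$ is regularizing. If, for data satisfying (H1)–(H3), the finite-dimensional constraints $g(\cdot,t)\le0$ also satisfy a constraint qualification at each feasible point, then the Kuhn-Tucker conditions are necessary and sufficient for global optimality in (SNP).*

PROOF. By (H3) and Theorem 3.1, every Kuhn-Tucker point is optimal, so Proposition 2.1 applies. Conversely, an optimal solution is an extremal. The finite-dimensional Kuhn-Tucker theorem and measurable selection then give the $\lambda_i$. ∎

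Next comes a necessary condition. Its proof uses monotone iteration of expectations, in the spirit of Frankel and Pauzner [10].

**Theorem 3.3** *A regularizing noise has unbounded variation in every direction.*

PROOF. Suppose that $w=e\cdot W$ has bounded variation, with $|e|=1$. Then $w(s)/s$ has a finite limit a.s. as $s\downarrow0$ [19, Theorem 43.20]. Hence

$$
\beta:=P\Big(\sup_{0<s\le T}|w(s)|/s>M/4\Big)\to0\qquad(M\to\infty).
$$

Let $\psi$ be smooth, even and convex, with $\psi(s)=|s|$ for $|s|\ge1$. Take

$$
f=x^2/2,\quad h=xe,\quad -M\le x\le M,\quad K(z)=-M\psi(e\cdot z),\quad z_0=-MTe/8 .
$$

Hypotheses (H1)–(H3) hold. Every fixed point of the order preserving map

$$
(\Psi x)(t)=M\,E\Big[\psi'\Big(-MT/8+\int_0^Tx\,ds+w(T)\Big)\Big|\mathcal F_t\Big]
$$

is a Kuhn-Tucker point.

Take $M$ so large that $MT\ge8$ and $\beta\le1/4$. Let $\sigma=\inf\{t:w(t)<-Mt/4\}$. Let $x^0=M/2$ before $\sigma$ and $x^0=-M$ afterwards. On $\{t<\sigma\}$, with conditional probability at least $1-\beta$, we have $w(s)\ge-Ms/4$ up to time $T$. The argument of $\psi'$ is then at least $MT/8\ge1$. So $\Psi x^0(t)\ge M(1-2\beta)\ge M/2$ on $\{t<\sigma\}$, and $\Psi x^0\ge x^0$ everywhere.

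The iterates of $x^0$ increase to a fixed point $x\le M$ with $Ex(t)\ge M(1-2\beta)$. Thus $x/M\to1$ in measure as $M\to\infty$, and $\phi(x)/M^2\to T/2-7T/8$. For the constant decision $-M$ the corresponding limit is $T/2-9T/8$. So $x$ is not optimal for large $M$. ∎

**Theorem 3.4** *Suppose that one of the following holds.*

*(a) $d\ge2$ and $\nu$ is invariant under rotations.*

*(b) In polar coordinates $\nu=k(r)\,dr\,\mu(du)$, where $k$ is nonincreasing and $\mu$ is a finite measure on the unit sphere whose support spans $\mathbb R^d$.*

*Then $W$ is regularizing if and only if it has unbounded variation in every direction. In particular, a nondegenerate $\alpha$-stable process is regularizing if and only if $\alpha\ge1$.*

PROOF. Necessity is Theorem 3.3. If $\int_{|y|\le1}|y|\,\nu(dy)<\infty$, unbounded variation in every direction means that $A$ is nonsingular. It remains to verify (C) when this integral is infinite.

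(a) The measure $\nu$ is a mixture of uniform distributions on spheres. The uniform distribution on the sphere of radius $\rho$ is the average, over rotations, of normalized arclength on half a great circle. These curves have length $\pi\rho$ and a uniformly directed chord of length $2\rho$. With $\gamma=1/\pi$ we get $N(r)=c_d\,\nu\{|y|\ge r/\pi\}$ for some $c_d>0$, and (C) follows.

(b) Write $k(r)=\varpi([r,\infty))$ a.e. for a measure $\varpi$. Give the segment $[0,\rho u]$ the weight $\rho\,\varpi(d\rho)\mu(du)$. The resulting superposition is $\nu$. By compactness there is $\gamma>0$ with $\mu\{|e\cdot u|\ge\gamma\}\ge\gamma$ for all unit $e$. Thus $N(r)\ge\gamma\int_r^\infty k$, and again (C) follows. ∎

We now show that the structural hypotheses of Theorem 3.4 cannot simply be dropped. It is convenient to reverse the sign of the multiplier, so that Hamiltonians become convex. Let $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$. Given $G(\zeta,q,t)$ and $D>0$, define the residual of a field $\Theta(t,\zeta)\in\mathbb R^2$ by

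$$
\mathcal R[\Theta]=\Theta_t+D\Delta\Theta+(G_q(\zeta,\Theta,t)\cdot\nabla)\Theta+G_\zeta(\zeta,\Theta,t).
$$

Fix a smooth convex radial function $\mathcal N(q)$ with bounded Hessian, zero for $|q|\le3$, whose Hessian is positive definite for $4\le|q|\le5$. Fix also a smooth $\chi_0(t)\ge0$ that equals a large absolute constant on $[0,0.9]$ and vanishes for $t\ge1$.

In the next lemma, the $\kappa_{ij}$ will be rates of random switching between fields. The essential point is that $\beta$ does not depend on $\varepsilon$.

**Lemma 3.5** *Let $0<s<s'\le1/2$. There are $\beta>0$ and a smooth function $G=G^\flat+\chi_0\mathcal N$ on $\mathbb T^2\times\mathbb R^2\times[0,\infty)$, convex in $q$ and zero for $t\ge1$, with the following properties. The term $G^\flat$ is independent of $q$ for $|q|\ge5$, and its $C^2$ norm in $(\zeta,q)$ is bounded by an absolute constant. For every $\varepsilon>0$ there are $D\in(0,1]$, smooth fields $\Theta_0=\nabla U,\Theta_1,\dots,\Theta_{N_0}$ and bounded Borel functions $\kappa_{ij}(t,\zeta)\ge0$ such that:*

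*(a) $U_t+D\Delta U+G(\zeta,\nabla U,t)=0$, $U=0$ for $t\ge1$, and $\Theta_i=\Theta_0$ for $t\ge s'$;*

*(b) $\big|\mathcal R[\Theta_i]+\sum_j\kappa_{ij}(\Theta_j-\Theta_i)\big|\le\varepsilon$ for every $i$;*

*(c) for $t\le s$, the convex hull of the means of the $\Theta_i(t,\cdot)$ over $\mathbb T^2$ contains the ball of radius $\beta$ about $0$.*

*The number $N_0$ and a bound for the $|\Theta_i|$ are absolute constants.*

PROOF. Let $\mathcal C(t,\zeta)$ be the convex hull of the $\Theta_j(t,\zeta)$. For (b) it suffices to check, on $[0,s']\times\mathbb T^2$, that

$$
e\cdot\mathcal R[\Theta_i]>-\varepsilon\quad\text{whenever }|e|=1\text{ and }e\cdot\Theta_i=\max_je\cdot\Theta_j. \tag{8}
$$

Indeed, by cone duality (8) says that $-\mathcal R[\Theta_i]$ is at distance less than $\varepsilon$ from the cone generated by the $\Theta_j-\Theta_i$. Constant coefficients then work near each point, and a finite cover gives bounded $\kappa_{ij}$. Condition (8) is a viability condition of the kind studied in [3]. It is void where $\Theta_i$ is interior to $\mathcal C$.

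All cutoffs below take values in $[0,1]$, and their derivatives vanish wherever the value is $0$ or $1$.

*Step 1: the Hamiltonian.* Fix $s<s_1<s_2<s_3<s_4<s'$. Let $u(\zeta_1)$ be even and periodic, equal to $|\zeta_1|$ on $[-1,1]$, smooth away from $2\pi\mathbb Z$, with $|u'|\le1$. Then $v=(u')^2$ extends smoothly. Let $u_1$ be a smooth even modification of $u$ on $[-0.1,0.1]$ that is convex on $[-1,1]$. Choose smooth functions of time as follows:

- $\alpha_0\ge0$ is fixed, supported in $(0.8,0.9)$, with integral $1$;
- $a$ is a cutoff supported in $(s_2,0.8)$ and equal to $1$ on $[s_3,0.7]$;
- $b=1-a$ on $[0,s_3]$, and $b=0$ afterwards;
- $0\le\alpha\le1/2$ is supported in $(s_3,s_4)$, and $h_0:=\frac1{16}\int\alpha>0$.

Let $\psi$ be smooth, even, equal to $1$ on $[-2/3,2/3]$, nondecreasing on $[0,\infty)$ and eventually constant. Take it so large near $1$ that

$$
\int_0^1\psi(\tau)(1-3\tau/2)\,d\tau<0. \tag{9}
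$$

For $|q|\le4$ put

$$
G^\flat=\alpha_0u_1+\tfrac12(a+\alpha\cos\zeta_2)(q_1^2-v)+\tfrac12\mu b\big(\psi(q_2/h_0)q_1^2-v+Mq_2^2\big).
$$

Cut off the terms containing $q$ between $|q|=4$ and $|q|=5$. Choose $M$ so large that the last bracket is convex for $|q|\le5$.

Fix a cutoff $\chi_2(\zeta_2)$ supported in $(\pi/6,5\pi/6)$ and equal to $1$ on $[\pi/3,2\pi/3]$. Choose $\mu\in(0,1]$ so small that the last term of $G^\flat$ has $C^2$ norm at most $1$ in $(\zeta,q)$, and that

$$
16\mu Mh_0\|\chi_2'\|_\infty\le1. \tag{10}
$$

Then $G$ is convex in $q$ and has the stated bounds. It is invariant under each reflection $(\zeta_j,q_j)\mapsto(-\zeta_j,-q_j)$.

*Step 2: the gradient field.* Let $U$ be the smooth solution of the equation in (a). The maximum principle bounds $\nabla U$ by an absolute constant. As $G$ is convex in $q$, it also bounds the least eigenvalue of $\nabla^2U$ from below, independently of $D$. When $D\to0$, $U$ converges uniformly to the viscosity solution $U^0$ of the equation with $D=0$ (see [8]).

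We have $U^0(0.8,\cdot)=u_1$. For $1/2\le t\le0.8$, $U^0=u$ outside $[-0.1,0.1]$, while on $[-1,1]$ Hopf's formula gives

$$
U^0=\max_{|q_1|\le1}\Big[q_1\zeta_1-u_1^*(q_1)+\tfrac12(q_1^2-1)\int_t^1a\Big].
$$

Here $u_1^*$ is the conjugate of $u_1|_{[-1,1]}$. Since $-u_1^*(q_1)\le(1-|q_1|)/10$, with equality at $\pm1$, we get $U^0(1/2,\cdot)=u$.

For $t\le1/2$ the function $u$ is a stationary viscosity solution. Indeed, $G$ vanishes at $(u',0)$, and $G\le0$ on $[-1,1]\times\{0\}$ when $\zeta_1=0$. By uniform semiconvexity, all limit points of $\Theta_0$ lie in the subdifferential of $u$. So, uniformly for $t\le1/2$,

$$
\operatorname{dist}(\Theta_0,[-1,1]\times\{0\})\to0,\qquad \Theta_0\to(\operatorname{sgn}\zeta_1,0)\ \text{ on compact subsets of }\{0<|\zeta_1|\le1\}. \tag{11}
$$

From now on $r>0$ is small depending on $\varepsilon$, and $D$ is small depending on $r$.

*Step 3: translated fields.* Let $c(t)\in\mathbb R^2$ be smooth and small, with $c=0$ for $t\ge s'$ and $c_1=0$ on $[s_3,s_4]$. Put

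$$
y(t)=-\int_t^{s'}\big((a+\mu b)c_1,\ \mu bMc_2\big)d\tau,\qquad\Theta[c]=\Theta_0(t,\zeta-y(t))+c(t).
$$

For $t\le s'$, (11) shows that $\Theta_0$ and $\Theta[c]$ take values where $|q|<3$ and $|q_2|<2h_0/3$. On the support of $\alpha$ we have $c_1=y_2=0$. Hence $G_q(\zeta,q+c,t)-y'=G_q(\zeta-y,q,t)$ at these values. The transport terms therefore cancel, leaving

$$
\mathcal R[\Theta[c]]=c'+G_\zeta(\zeta,\Theta[c],t)-G_\zeta(\zeta-y,\Theta[c]-c,t)=O(\|c\|_{C^1}).
$$

We include eight such fields, all with $\|c\|_{C^1}=O(r)$, so that they satisfy (8).

For four of them, $c_1$ is supported in $(s_4,s')$ with integral $\pm5r$, and $c_2=\pm r$ for $t\le s_4$. By (11),

$$
\text{these tend to }(\pm1,\pm r)\text{ on }\{t\le s_4,\ |\zeta_1|\le4r\}. \tag{12}
$$

For the other four, $|c|\le r$, $c=0$ for $t\ge s_3$, and $c=(\pm r,0)$ or $(0,\pm r)$ for $t\le s_2$. Then $|y_1|\le r/2$, so

$$
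q^+:=(1,0)\text{ is interior to }\mathcal C\text{ on }\{t\le s_2,\ r\le\zeta_1\le1/2\}, \tag{13}
$$

with a margin independent of $D$.

*Step 4: a field trapped in the shock layer.* Let $\chi_1(\zeta_1)$ be a cutoff equal to $1$ on $[-2r,2r]$ and supported in $[-3r,3r]$. Put

$$
\xi=\xi_0(t)\chi_1\chi_2,\qquad\xi_0(t)=\int_t^1(\alpha/4-h_0b)\,d\tau .
$$

Thus $\xi_0\ge0$, and $3h_0\le\xi_0\le4h_0$ for $t\le s_3$. Include the field $\chi\,(0,\xi)+(1-\chi)\Theta_0$, where $\chi$ is a cutoff supported in the set (12) and equal to $1$ near the support of $\xi$.

Where $\chi=0$ the residual vanishes. Where $\chi>0$ and $\xi=0$ the field is interior to $\mathcal C$, because $0$ is interior by (12). Where $\xi>0$, any $e$ as in (8) has $e_2>0$ for the same reason. There $G_{q_1}=0$, and the residual is

$$
\Big(0,\ D\Delta\xi+\big[\tfrac12\alpha\sin\zeta_2-\tfrac14\alpha\chi_1\chi_2\big]+b\chi_1\chi_2\big[h_0+\mu M\xi_0^2\chi_1\chi_2'\big]\Big).
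$$

The first bracket is nonnegative because $\sin\zeta_2\ge1/2$, and the second by (10). So (8) holds for small $D$.

*Step 5: a field that leaves the layer.* Put $q^-=(-1/2,h_0)$. This point is interior to the triangle with vertices $(\pm1,0)$ and $(0,3h_0)$. By (12), (13) and Step 4,

$$
[q^+,q^-]\text{ is interior to }\mathcal C\text{ on }\{t\le s_2,\ r\le\zeta_1\le2r,\ \pi/3\le\zeta_2\le2\pi/3\}. \tag{14}
$$

For $t\le s_2$ and $|\zeta_1|\le1$ we have $G_\zeta=0$. At $q^++\tau(q^--q^+)$, the velocity $G_{q_1}$ equals

$$
V(\tau)=\mu\psi(\tau)(1-3\tau/2).
$$

This function is strictly decreasing on $[0,1]$, and its mean $\bar V$ is negative by (9). The equation $\Phi'=\int_0^\Phi(V-\bar V)$ therefore has an increasing solution on $\mathbb R$ with limits $0$ and $1$.

Choose a smooth $Y(t,\zeta_2)\in[0,1/8]$ supported in $[0,s_1]\times[1.2,1.9]$. For $t\le s$ let it be independent of $t$ and not identically zero. Put

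$$
\widehat\Theta=q^++\Phi\big((Y-\zeta_1)/D\big)(q^--q^+).
$$

Since $\Phi''=(V-\bar V)\Phi'$, on $\{t\le s_2,\ |\zeta_1|\le1\}$ we have

$$
\mathcal R[\widehat\Theta]=\frac{\Phi'}D\Big[-\bar V+Y_t+(V-\bar V)Y_{\zeta_2}^2+DY_{\zeta_2\zeta_2}+G_{q_2}Y_{\zeta_2}\Big](q^--q^+).
$$

Take $\|Y\|_{C^2}$ so small that the bracket is positive. This choice does not depend on $\varepsilon$, $r$ or $D$.

Include the field $\chi\widehat\Theta+(1-\chi)\Theta_0$. Now $\chi$ is a cutoff supported in $[0,s_2]\times[r,1/2]\times[\pi/3,2\pi/3]$ and equal to $1$ on $[0,s_1]\times[2r,1/4]\times[1.2,1.9]$. We check (8) in three cases.

- Where $\chi=0$, the residual vanishes.
- Where $0<\chi<1$, either (14) applies or $\zeta_1-Y\ge2r$. In the latter case $\widehat\Theta$ is close to $q^+$ and (13) applies. Either way the field is interior to $\mathcal C$.
- Where $\chi=1$, any $e$ as in (8) has $e\cdot(q^--q^+)>0$, by (13). So $e\cdot\mathcal R[\widehat\Theta]\ge0$.

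The field $\Theta_0$ has mean zero. For $t\le s$, the mean of the new field therefore tends, as $D\to0$, to

$$
(2\pi)^{-2}(q^--q^+)\int\chi\,1_{\{\zeta_1<Y\}}\,d\zeta .
$$

For small $r$ this integral is at least $\frac12\int Y(0,\zeta_2)\,d\zeta_2$.

Finally, add the reflected images of all the fields. This preserves (8). It produces four means close to a common multiple of $(\pm3/2,\pm h_0)$, with the factor bounded below independently of $\varepsilon$. This proves (c). ∎

**Theorem 3.6** *There is a Lévy process in $\mathbb R^6$ that has unbounded variation in every direction and is not regularizing. More precisely, for $T=1$, $n=2$ and suitable $z_0$ and data satisfying (H1)–(H3), Problem (SNP) has a Kuhn-Tucker point, adapted to the noise, that is not optimal.*

PROOF. We chain infinitely many copies of Lemma 3.5, using property (c) of each copy to cancel the error (b) of the preceding one.

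Write $z=(z^0,z^1,w,w')\in\mathbb R^2\times\mathbb R^2\times\mathbb R\times\mathbb R$. Let $z^{(k)}$ be $z^0$ for even $k$ and $z^1$ for odd $k$. Put $\partial=\nabla_{z^0}+\nabla_{z^1}$.

*Step 1: the scales.* Fix $0<t_1<t_2<\dots<1/2$. Let $G_k,\beta_k$ be given by the lemma for $(s,s')=(t_k,t_{k+1})$. Put $\ell_1=\ell_2=1$. Given $\ell_k$ and $\ell_{k+1}$, apply the lemma with

$$
\varepsilon_k=2^{-k-1}\beta_{k+1}\ell_{k+1}/\ell_k
$$

to obtain $D_k,U_k,\Theta_{k,i},\kappa_{k,ij}$. Then choose $\ell_{k+2}\le\ell_k^2D_k$ so that $\ell_{k+1}/\ell_{k+2}$ is an integer at least $2$. We take $\ell_{k+2}$ as small as Steps 3 and 4 require in terms of these objects.

Next choose disjoint compact intervals $I_k$ tending to $+\infty$, increasing numbers $J_k>0$, and a smooth $\sigma:\mathbb R\to[0,1]$ such that:

- $\sigma=1$ outside the $I_k$ and near their endpoints;
- $0\in I_1$ and $\sigma(0)=0$;
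- $I_k+J_k\subset I_{k+1}$, and $\sigma=0$ on $I_k+J_k$.

By taking $I_k$ long, we make the derivatives of $\sigma$ of orders one to four as small as we wish on $I_k$. Choose also a smooth $\delta(w)>0$, bounded in $C^2$, with $C^2$ norm as small as we wish on each $I_k$.

*Step 2: the noise.* Let $W$ be the sum of the following independent processes:

- for each $k$, a walk that moves $z^{(k)}$ by $\pm2\pi\ell_{k+2}$ along either axis, each move having rate $\ell_k^2D_k/(2\pi\ell_{k+2})^2$;
- a Brownian motion in $w$ and a Cauchy process in $w'$;
- for each $k$, *restarts of type $k$*, at rate $2^{-k}$, which add $J_k$ to $w$ and a uniform point of $[0,2\pi]^5$ to the other coordinates.

The walks have summable variances and the restarts have total rate $1$, so $W$ is a Lévy process. Walk $k$ contributes at least $|e^{(k)}|/\pi$ to $\int|e\cdot y|\,\nu(dy)$. Thus $W$ has unbounded variation in every direction. Let $L'$ be its generator without the restarts.

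Consider a smooth function of $\zeta=z^{(k)}/\ell_k\in\mathbb T^2$. Walks of the other parity do not move $\zeta$. Neither do earlier walks of the same parity, since their steps are periods. Walk $k$ and the later walks act as $D_k\Delta$, up to an operator from $C^{j+4}$ to $C^j$ of norm $O((\ell_{k+2}/\ell_k)^2)$. This bound holds whatever the later choices are.

*Step 3: the data.* For $w\in I_k$ put $\zeta=z^{(k)}/\ell_k$ and $\tau=t+\sigma(w)$. Define

$$
\mathcal U=\ell_k^2e^tU_k(\tau,\zeta),\qquad Q_i=\ell_ke^t\Theta_{k,i}(\tau,\zeta),\qquad\kappa_{ij}=\kappa_{k,ij}(\tau,\zeta),
$$

$$
\mathcal G(z,Q,t)=\ell_k^2e^tG_k(\zeta,e^{-t}Q/\ell_k,\tau)+\delta(w)|Q|^2+F(z,t).
$$

Outside the $I_k$, the expressions indexed by $k$ are replaced by zero. The functions $\mathcal U$, $Q_i$ and $\mathcal G-F$ are then smooth. We define $F$ by the identity

$$
\mathcal U_t-\mathcal U+L'\mathcal U+\mathcal G(z,\partial\mathcal U,t)=0. \tag{15}
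$$

By (a), $F$ consists only of the error described in Step 2, terms containing derivatives of $\sigma$, and $-\delta(w)|Q_0|^2$. Our choices therefore make its $C^2$ norm on $\{w\in I_k\}$ at most $1/k$. They likewise make the first and second derivatives of $\mathcal G$ that involve $w$ tend to zero as $k\to\infty$, for bounded $Q$.

The scaling preserves the second derivatives in $(z^0,z^1,Q)$, up to factors $e^{\pm t}$. So, for bounded $Q$, the gradient of $\mathcal G$ in $(z,Q)$ is bounded and Lipschitz in $(z,Q)$. It is also uniformly continuous in $t$, because the contribution of $G_k^\flat$ is $O(\ell_k)$ and $\chi_0\mathcal N$ is fixed.

Fix $\rho>\max\{5e,\sup|Q_i|\}$, and set

$$
g=|x|^2-\rho^2,\quad K=0,\quad h=(\mathcal G_Q,\mathcal G_Q,0,0)(z,x,t),\quad f=x\cdot\mathcal G_Q(z,x,t)-\mathcal G(z,x,t).
$$

Then (H1) holds. Write $\bar p=p^0+p^1$. The map $x\mapsto x^*=\mathcal G_Q(z,x,t)$ is a diffeomorphism of $\{|x|\le\rho\}$ onto a ball, since $\mathcal G_{QQ}>0$ and $\mathcal G$ is radial in $Q$ near $|Q|=\rho$. In the new variable, $\mathcal H=\mathcal G^*(x^*)+\bar p\cdot x^*$ is convex, where $\mathcal G^*$ is the conjugate in $Q$. This proves (H3).

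Moreover $H=-\mathcal G(z,-\bar p,t)$ for $|\bar p|\le\rho$, with minimizer $x=-\bar p$. For larger $|\bar p|$, $H$ is the $C^1$ continuation that is affine along rays. This proves (H2).

*Step 4: exact Kuhn-Tucker points.* With the derivatives of $\mathcal G$ evaluated at $(z,Q_i,t)$, put

$$
\mathcal E_i=(Q_i)_t-Q_i+L'Q_i+(\mathcal G_Q\cdot\partial)Q_i+\partial\mathcal G+\sum_j\kappa_{ij}(Q_j-Q_i).
$$

For $w\in I_k$, this is $\ell_ke^t$ times the expression in (b), plus errors that the choices in Step 1 make arbitrarily small. We may thus assume

$$
|\mathcal E_i|\le2\varepsilon_k\ell_ke^t=2^{-k}\beta_{k+1}\ell_{k+1}e^t. \tag{16}
$$

If $t\ge t_{k+1}$, or if $w$ lies in no $I_k$, then $\mathcal E_i=0$. Indeed, there all the $Q_i$ agree with $Q_0=\partial\mathcal U$, and we apply $\partial$ to (15).

For $w\in I_k$ and $t<t_{k+1}$, (16) and property (c) at level $k+1$ give a probability vector $(\pi_j)$, Borel in $(t,z,i)$, with

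$$
\ell_{k+1}e^t\sum_j\pi_j\operatorname{mean}\Theta_{k+1,j}(t,\cdot)=-2^k\mathcal E_i. \tag{17}
$$

From any initial point and index, define a process $(z(t),i(t))$ by three rules.

- The decision is $x(t)=Q_{i(t)}(t,z(t))$, and $z$ follows the stock equation.
- The index switches from $i$ to $j$ at rate $\kappa_{ij}$.
- At a restart of type $k$ made from $w\in I_k$ before time $t_{k+1}$, the new index is drawn from $(\pi_j)$. At any other restart it becomes $0$.

No data depend on $w'$, so this coordinate supplies the random choices. We thin the Cauchy jumps to obtain the switches, and use the last coordinate of a restart for the draw. Each path of $w$ is bounded on $[0,1]$, so the rates are bounded along it. The process is therefore well defined and adapted to $W$.

A restart makes the new value of $\zeta$ uniform, independently of the new index. Thus the new value of $x$ has mean zero when the index is reset to $0$, and otherwise has the mean (17). Since the restarts have total rate $1$, their contribution to the drift of $x$ is $-Q_i-\mathcal E_i$. By Itô's formula and the definition of $\mathcal E_i$, the total drift of $x$ is $-\partial\mathcal G(z,x,t)$. As $x$ and $\partial\mathcal G$ are bounded and $x(1)=0$,

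$$
x(t)=E\Big[\int_t^1\partial\mathcal G(z,x,s)\,ds\ \Big|\ \mathcal F_t\Big].
$$

Define $p(t)=-E[\int_t^1\nabla_z\mathcal G(z,x,s)\,ds\mid\mathcal F_t]$. Then $\bar p=-x$. Consequently $\nabla_z\mathcal H=-\nabla_z\mathcal G$, so $p$ solves (3), and $\nabla_x\mathcal H=\mathcal G_{QQ}(x+\bar p)=0$. Hence $x$ is a Kuhn-Tucker point, with $\lambda=0$.

*Step 5: they are not all optimal.* Suppose that they were, for every initial point and index. Let $\mathcal V(y)$ be the optimal value for $z_0=(y,y,0,0)$. It is Lipschitz by (H1).

Fix $y$, and take the decision process constructed from this $z_0$ with initial index $i$. Keep that process fixed and vary the initial stock. Its cost majorizes $\mathcal V$, touches $\mathcal V$ at $y$, and has gradient $E\bar p(0)=-\Theta_{1,i}(0,y)$ there. So all the $\Theta_{1,i}(0,\cdot)$ coincide wherever $\mathcal V$ is differentiable, which is almost everywhere. This contradicts (c). ∎

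In Theorem 3.6 the second derivatives of $H$ are bounded for bounded $p$, as (H2) requires, but its higher derivatives are not uniformly bounded in $z$. We do not know the least dimension in which such an example exists.

## References

[1] N. Alibaud, J. Droniou and J. Vovelle, Occurrence and non-appearance of shocks in fractal Burgers equations, J. Hyperbolic Differ. Equ., 4 (2007), 479-499.

[2] R. Bellman, Bottleneck problems and dynamic programming, Proc. Nat. Acad. Sci. U.S.A., 39 (1953), 947-951.

[3] R. Buckdahn, M. Quincampoix and A. Răşcanu, Viability property for a backward stochastic differential equation and applications to partial differential equations, Probab. Theory Related Fields, 116 (2000), 485-504.

[4] M. Dabkowski, A. Kiselev, L. Silvestre and V. Vicol, Global well-posedness of slightly supercritical active scalar equations, Anal. PDE, 7 (2014), 43-72.

[5] F. Delarue, On the existence and uniqueness of solutions to FBSDEs in a non-degenerate case, Stochastic Process. Appl., 99 (2002), 209-286.

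[6] J. Droniou and C. Imbert, Fractal first-order partial differential equations, Arch. Ration. Mech. Anal., 182 (2006), 299-331.

[7] C. Feng and C. Garry, Well-posedness of fully coupled McKean-Vlasov FBSDEs with jumps under full-tuple law dependence, arXiv:2608.23203.

[8] W. H. Fleming and H. M. Soner, Controlled Markov Processes and Viscosity Solutions, 2nd ed., Springer, 2006.

[9] N. C. Framstad, B. Øksendal and A. Sulem, Sufficient stochastic maximum principle for the optimal control of jump diffusions and applications to finance, J. Optim. Theory Appl., 121 (2004), 77-98.

[10] D. Frankel and A. Pauzner, Resolving indeterminacy in dynamic settings: the role of shocks, Quart. J. Econ., 115 (2000), 285-304.

[11] M. A. Hanson, Invexity and the Kuhn-Tucker theorem, J. Math. Anal. Appl., 236 (1999), 594-604.

[12] E. R. Jakobsen, R. Ø. Lien and A. Rutkowski, A Schauder regularity theory for nonlocal and mixed local-nonlocal viscous Hamilton-Jacobi equations, arXiv:2512.07999.

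[13] A. Kiselev, F. Nazarov and A. Volberg, Global well-posedness for the critical 2D dissipative quasi-geostrophic equation, Invent. Math., 167 (2007), 445-453.

[14] J. Ma, P. Protter and J. Yong, Solving forward-backward stochastic differential equations explicitly: a four step scheme, Probab. Theory Related Fields, 98 (1994), 339-359.

[15] D. H. Martin, The essence of invexity, J. Optim. Theory Appl., 47 (1985), 65-76.

[16] R. B. Moreira, M. R. C. do Monte and V. A. de Oliveira, A new constraint qualification for continuous-time nonlinear programming based on asymptotic KKT conditions, arXiv:2605.29898.

[17] V. A. de Oliveira and M. A. Rojas-Medar, Invexity and the Kuhn-Tucker theorem in the continuous-time context, preprint, IMECC-UNICAMP.

[18] V. A. de Oliveira, G. N. Silva and M. A. Rojas-Medar, KT-invexity in optimal control problems, Nonlinear Anal., 71 (2009), 4790-4797.

[19] K. Sato, Lévy Processes and Infinitely Divisible Distributions, Cambridge University Press, 1999.

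[20] L. Silvestre, On the differentiability of the solution to the Hamilton-Jacobi equation with critical fractional diffusion, Adv. Math., 226 (2011), 2020-2039.
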